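\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pd}{\hat{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\title{The Complexity of Learning Cost Functions\\ for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal transport (OT) fits a cost function to observed transport plans. Its entropic version is a smooth convex program that resembles the dual of forward OT, and it has been argued that the two are about equally expensive. We determine when this is so. For plans observed in $K$ markets, and for every fixed rational linear relation among their costs that allows positive costs, we prove a dichotomy. Either a cost of nearly optimal loss can be computed from logarithmically many forward problems, hence in almost-linear time, or approximating the optimal loss within a \emph{constant} is as hard as deciding \emph{exact} feasibility of an arbitrary linear program of the same size. For a common cost, the threshold lies between two and three markets, and the hardness is sharp: pooling the data always gives Kullback--Leibler loss at most $\log K$, while it is hard to distinguish loss $0$ from loss $\log K-\eta$. Unconditionally, there are $0/1$ data of optimal loss $0$ on which block coordinate descent needs exponentially many sweeps to reach loss $\log K-\eta$. The hardness extends to a single plan with costs $h(|x-y|)$, with bilinear costs, and with symmetric costs of which some entries are known.
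\end{abstract}

\section{Introduction}

\paragraph{Optimal transport}
Given masses $\mu\in\R_+^m$ and $\nu\in\R_+^n$ with equal totals, and a cost matrix $c$, forward OT minimizes $\ip{c}{\pi}$ over the nonnegative matrices $\pi$ with marginals $\mu$ and $\nu$. Entropic OT subtracts $\varepsilon$ times the entropy of $\pi$, and its solution has the form $\pi_{ij}=e^{(\alpha_i+\beta_j-c_{ij})/\varepsilon}$ \citep{cuturi}. For polynomially bounded data, both problems can be solved in almost-linear time \citep{chen}.

\paragraph{Motivation}
In marriage, migration and trade data, the plan is observed and the cost is unknown. Fitting the cost is a bi-level problem with forward OT at the lower level. \citet{ma} showed that it is equivalent to minimizing one jointly convex functional of $(\alpha,\beta,c)$, which for fixed $c$ is the dual of the forward problem. They argued from this that learning the cost, under a regularizer or constraint of the user's choice, takes about as much work as one forward problem.

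This raises a basic question. Forward OT is fast because it is a network flow problem. Does the inverse problem inherit that structure, or only convexity? The answer depends on the prior, because one plan with an unrestricted cost is fitted trivially. We study the simplest informative priors, which are linear relations between costs. Examples are symmetry, translation invariance, and the requirement that several markets share one cost.

\paragraph{Approach}
The dual of inverse OT asks how much entropy can be gained by rearranging the data without changing the marginals or the total cost of any admissible $c$. Such rearrangements are vector-valued circulations. If they split into scalar circulations, forward solvers suffice. Otherwise they contain three directions with $u+v=w$. From these we build a \emph{valve}: a small data set that lets a rearrangement pass exactly when a given linear program (LP) is feasible. For the sharp bound, we insert a few valves into a long ring on which market $k$ shifts every point by $k$. Closed valves cut the ring, and the quadratic cost then explains all the shifts. Open valves allow the markets to be mixed completely.

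\paragraph{Novelty and contributions}
Let $N$ be the number of observed pairs and $\ell^*$ the optimal Kullback--Leibler loss per pair.
\begin{itemize}
\item \emph{A dichotomy.} Suppose that, for every $(i,j)$, the vector of the $K$ market costs must lie in a fixed rational subspace $V\subset\R^K$ that contains a positive vector. If $V^\perp$ has a basis with pairwise disjoint supports, then $O(\log(N/\delta))$ forward problems give a cost of loss at most $\ell^*+\delta$ (Theorem~\ref{thm:easy}). For every other $V$, approximating $\ell^*$ within some constant decides exact feasibility of arbitrary LPs of size $\Omega(N)$ (Theorem~\ref{thm:hard}). One LP of nearly the same size also suffices (Proposition~\ref{prop:lp}).
\item \emph{A sharp approximation threshold.} Two markets with a common cost amount to one forward problem. For $K\ge3$, the logarithm of the pooled data gives loss at most $\log K$, and for every $\eta>0$ it is LP-hard to distinguish $\ell^*=0$ from $\ell^*\ge\log K-\eta$ (Theorem~\ref{thm:sharp}).
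\item \emph{An unconditional exponential bound.} There are $0/1$ data with $\ell^*=0$ on which reaching loss $\log K-\eta$ requires costs of magnitude $2^{\Omega(N)}$, and $2^{\Omega(N)}$ sweeps of block coordinate descent (Theorem~\ref{thm:exp}).
\item \emph{One observed plan.} The distance-based and bilinear models considered by \citet{ma} are LP-hard. Their symmetric model is one forward problem, but it becomes LP-hard once some entries of the cost are known (Theorem~\ref{thm:single}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:frame} sets up the problem. Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} discusses the scope of the results.

\section{Related Work}\label{sec:related}

\paragraph{Cost Learning for OT}
Convex formulations are used by \citet{dupuy}, \citet{ma} and \citet{carlier}. \citet{bao} learn one cost from several observed plans. Identifiability and stability are studied by \citet{andrade}, \citet{ggm} and \citet{ppt}. With a common cost, our problem is maximum likelihood in the log-linear model without three-way interaction. This is the fixed-effects structure of three-way gravity regressions in trade \citep{weidner}, so our lower bounds apply to fitting those models too.

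\paragraph{Computational OT and Scaling}
Convergence guarantees for alternating methods depend on bounds for the variables; see \citet{beck}, \citet[Appendix~A]{ma}, \citet{carlier} and \citet{peyre}. \citet{franks} showed that near-minimizers of three-dimensional array scaling can have exponential norm when the accuracy is exponentially small. Theorem~\ref{thm:exp} finds this effect in inverse OT at constant accuracy. The reduction of separable convex optimization to linear optimization is due to \citet{hochbaum}, and Theorem~\ref{thm:easy} follows that idea. Proposition~\ref{prop:one} is a form of the known links between quasi-symmetry \citep{caussinus}, the Bradley--Terry model and matrix scaling \citep{qu}.

\paragraph{Problems as Hard as Linear Programming}
\citet{itai} reduced linear programming to two-commodity flow, through flows with equality constraints between arcs. \citet{deloera} proved that every rational polytope is a transportation polytope of $m\times n\times3$ tables with given line sums. \citet{prusa} gave nearly linear reductions from exact LP to several exact LP relaxations. \citet{ding} gave one from polynomially bounded LPs to two-commodity flow at polynomially small error. These are the closest earlier results, and our binary expansions and coupling of two flows come from them. Creating a gap by copying an output is also a standard device \citep{serna}. In inverse OT the data already form a feasible table, and there is no linear objective to choose: the objective is always the entropy. To our knowledge, the classification of priors, the hardness of this objective at constant accuracy, and the threshold $\log K$ are new.

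\section{Proposed Framework}\label{sec:frame}

\subsection{Preliminaries on Inverse OT}
Fix the number $K$ of markets. The data are counts $\pd^k_{ij}$ of pairs with source type $i\le m$ and target type $j\le n$ in market $k\le K$. They are given as a list of the $N$ observed pairs. Market $k$ has marginals $\mu^k$ and $\nu^k$. Types that never occur can be deleted, so we may take $m,n\le N$. We call $e=(i,j)$ a \emph{cell} and $(i,j,k)$ an \emph{entry}. An entry is \emph{observed} if its count is positive, and a cell is observed if one of its entries is. We regard $\pd_e$, $c_e$, $\alpha_i$ and $\beta_j$ as vectors in $\R^K$, with standard basis $e_1,\dots,e_K$.

Only $c/\varepsilon$ matters, so we set $\varepsilon=1$. Summed over the markets, the functional of \citet{ma} is
\[
E(\alpha,\beta,c)=\sum_{i,j,k}\bigl(e^{\theta^k_{ij}}-\pd^k_{ij}\theta^k_{ij}\bigr),
\qquad \theta^k_{ij}=\alpha^k_i+\beta^k_j-c^k_{ij}.
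\]
With $H(\pi)=-\sum\pi\log\pi$, we normalize it to the loss
\[
\ell(\alpha,\beta,c)=\frac{E(\alpha,\beta,c)-N-H(\pd)}{N}
=\frac1N\sum\Bigl(\pd\log\frac{\pd}{e^{\theta}}-\pd+e^{\theta}\Bigr)\ge0 .
\]
Let $\pi^c$ collect the entropic plans for the costs $c^k$ and the observed marginals. Then $\ell(c):=\inf_{\alpha,\beta}\ell(\alpha,\beta,c)$ equals the bi-level objective $\mathrm{KL}(\pd\,\|\,\pi^c)/N$. It is convex in $c$, with gradient $(\pd-\pi^c)/N$. We write $\ell^*$ for its infimum over the admissible costs.

An array is \emph{balanced} if all its row and column sums vanish in every market. We use the following form of weak duality.

\begin{lemma}\label{lem:dual}
If $\pd+z\ge0$ and the entries of $z$ sum to zero, then
\[
N\ell(\alpha,\beta,c)\ge H(\pd+z)-H(\pd)+\ip{z}{\theta}.
\]
The last term vanishes if $z$ is balanced and $\ip{z}{c}=0$.
\end{lemma}
\begin{proof}
Sum the inequality $e^\theta\ge\pi\theta-\pi\log\pi+\pi$ over all entries, with $\pi=\pd+z$.
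\end{proof}

\subsection{Linear Priors}
Fix a rational subspace $V\subset\R^K$ that contains a vector with positive coordinates. A cost is \emph{admissible} if $c_e\in V$ for every cell $e$. Implicit constants may depend on $K$ and $V$.

Every linear prior that is invariant under relabeling the rows and relabeling the columns has this cellwise form for some subspace $V$. Indeed, modulo the irrelevant terms $\alpha_i^k+\beta_j^k$, the costs form the space $\mathcal M\otimes\R^K$, where $\mathcal M$ consists of the matrices with zero row and column sums. The representation of $S_m\times S_n$ on $\mathcal M$ is absolutely irreducible, so the invariant subspaces are the spaces $\mathcal M\otimes V$.

\begin{definition}
The prior $V$ \emph{splits} if $V^\perp$ has a basis with pairwise disjoint supports. A nonzero $u\in V^\perp$ is \emph{elementary} if every vector of $V^\perp$ supported inside the support of $u$ is a multiple of $u$.
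\end{definition}

\begin{example}
A common cost corresponds to $V=\R\one$, which splits exactly when $K\le2$. Costs with a linear trend, $c^k=c+kc'$, split exactly when $K\le3$.
\end{example}

\begin{lemma}\label{lem:three}
If $V$ does not split, then $V^\perp$ contains elementary vectors $u,v,w$ such that $u$ and $v$ are linearly independent and $u+v=w$.
\end{lemma}
\begin{proof}
Take a basis of $V^\perp$ in reduced echelon form. Its vectors are elementary, because a vector of $V^\perp$ is determined by its pivot coordinates. Two of them, $u$ and $v$, are nonzero in a common coordinate $k$. Rescale them so that $u_k+v_k=0$, and put $w=u+v$. A vector of $V^\perp$ supported inside the support of $w$ vanishes at all other pivots, so it lies in the span of $u$ and $v$. It also vanishes at $k$, so it is a multiple of $w$.
\end{proof}

\subsection{Forward Problems and Linear Programs}
In complexity statements, a \emph{forward problem} is unregularized OT on a given list of allowed pairs, with integer masses and costs. A minimum-cost circulation problem with capacities is a forward problem of the same size \citep{amo}. For polynomially bounded data, an integral optimal plan can be computed in randomized almost-linear time \citep{chen}. Polynomially bounded optimal potentials then come from shortest paths \citep{bnw}. Such problems also lie in the parallel class RNC, by reduction to minimum-weight matching \citep{kuw}.

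An \emph{LP} is a system $Ax=b$, $x\ge0$, with integer coefficients and no zero column in $A$. Its \emph{size} $L$ is the sum of $\lceil\log_2(|a|+1)\rceil$ over the entries $a$ of $A$ and $b$. Let $U\ge\max(2,L)$ be a power of two that bounds all $|a|$. The LP is \emph{$U$-conditioned} if either it has a solution with $\|x\|_1\le U$, or $\|Ax-b\|_1\ge1/U$ for all $x\ge0$. Every LP is $4^L$-conditioned (Appendix~\ref{app}).

A problem is \emph{LP-hard} if feasibility of any LP of size $L$ reduces to one instance with $N=O(L)$, by a map computable in nearly linear time and also in logarithmic space. An almost-linear algorithm for an LP-hard problem would decide all LPs exactly in almost-linear time. An LP-hard problem is also P-hard \citep{dobkin}. So, unless $\mathrm P\subset\mathrm{RNC}$, it cannot be solved by polylogarithmically many rounds of polynomially bounded forward problems with NC computations in between.

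\section{Algorithmic Development}\label{sec:alg}

\subsection{Priors That Split}
In two basic cases, the inverse problem is a forward problem after a change of variables.

\begin{proposition}\label{prop:one}
Consider two markets with a common cost, or one market with a symmetric cost of zero diagonal. In both cases, minimizing $E$ amounts to solving the dual of one entropic OT problem with $O(N)$ allowed pairs.
\end{proposition}
\begin{proof}
For two markets, put $f_i=\alpha_i^1-\alpha_i^2$, $f'_j=\beta_j^2-\beta_j^1$ and $g_{ij}=\alpha_i^2+\beta_j^1-c_{ij}$. These variables are unconstrained, and $\theta^1_{ij}=f_i+g_{ij}$, $\theta^2_{ij}=f'_j+g_{ij}$. Hence $E$ is the dual objective for sources $i$ and $j$ of masses $\mu_i^1$ and $\nu_j^2$, and targets $(i,j)$ of mass $\pd^1_{ij}+\pd^2_{ij}$. Each target is joined to its two sources at zero cost.

In the symmetric case, put $f=\alpha-\beta$ and $g_{\{i,j\}}=\beta_i+\beta_j-c_{ij}$. Then $\theta_{ij}=f_i+g_{\{i,j\}}$ for $i\ne j$, while the variables $\theta_{ii}=\alpha_i+\beta_i$ decouple. The sources have masses $\mu_i-\pd_{ii}$, and the targets have masses $\pd_{ij}+\pd_{ji}$. In both cases, targets of mass zero are discarded.
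\end{proof}

\begin{theorem}\label{thm:easy}
Suppose that $V$ splits, and let $0<\delta<1/2$. An admissible triple $(\alpha,\beta,c)$ with loss at most $\ell^*+\delta$ and entries bounded by $(N/\delta)^{O(1)}$ can be computed from $O(\log(N/\delta))$ forward problems. Each has $O(N\log(N/\delta))$ allowed pairs and data bounded by $(N/\delta)^{O(1)}$. The remaining work is $N\log^{O(1)}(N/\delta)$. In particular, the total time is $N^{1+o(1)}$ when $\delta\ge N^{-O(1)}$.
\end{theorem}
\begin{proof}
At the end, all unobserved cells receive one polynomially large multiple of the positive vector in $V$. This vector is stored once, and it makes their contribution negligible. We therefore consider only the observed cells, of which there are at most $N$. Let $\rho$ be of the order of a sufficiently high power of $\delta/N$.

The loss decouples over the supports of the basis of $V^\perp$. A market outside all supports is fitted by $\alpha=\beta=0$ and $c\approx-\log(\pd+\rho)$. So we may assume that $V^\perp=\R a$, where $a\in\Z^K$ has no zero coordinate. Since $V$ contains a positive vector, $a$ has coordinates of both signs.

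\emph{Step 1: a convex flow problem.} Put $\psi(s)=s\log s-s$ and
\[
f_e(t)=\sum_k\psi(\pd^k_e+ta_k)\quad\text{on}\quad I_e=\{t:\pd_e+ta\ge0\}\subset[-N,N].
\]
For every balanced matrix $(t_e)$ with $t_e\in I_e$, Lemma~\ref{lem:dual} with $z_e=t_ea$ gives
\begin{equation}\label{eq:weak}
\inf E\ge-\sum_e f_e(t_e).
\end{equation}
Take $1/\rho$ to be a multiple of $\prod_k|a_k|$, so that the endpoints of $I_e$ lie in $\rho\Z$. At each grid point, approximate $f_e$ within $\rho^3$ by a multiple of $\rho^3$, and let $\tilde f_e$ be the linear interpolant. Since $f_e''\ge\Omega(1/N)$, the function $\tilde f_e$ is convex. Moreover $|\tilde f_e-f_e|\le\omega:=O(\rho\log(N/\rho))$.

\emph{Step 2: solving it.} Start from $t=0$. Let $g_e$ interpolate $\Delta\mapsto\tilde f_e(t_e+\Delta)-\tilde f_e(t_e)$ linearly between those of the points $0,\pm\rho,\pm2\rho,\pm4\rho,\dots$ that lie in $I_e-t_e$. Minimizing $\sum_eg_e(\Delta_e)$ over balanced $\Delta$ is a minimum-cost circulation problem, with one arc for each linear piece. After rescaling, its data are polynomially bounded integers. Add an optimal $\Delta$ with entries in $\rho\Z$ to $t$, and repeat until $\Delta=0$ is optimal.

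Let $t^*$ minimize $\sum_e\tilde f_e$ among balanced grid matrices, and put $\Delta^*=t^*-t$. If $\Delta_e^*\ne0$, some interpolation point $b$ lies between $\Delta_e^*/2$ and $\Delta_e^*$. By convexity,
\[
g_e(\Delta_e^*/2)\le\frac{\Delta_e^*}{2b}\,g_e(b)\le\frac12\bigl(\tilde f_e(t_e^*)-\tilde f_e(t_e)\bigr).
\]
Also, $g_e$ majorizes the true increment of $\tilde f_e$. So each round at least halves the optimality gap. The gap is a multiple of $\rho^3$, hence there are $O(\log(N/\delta))$ rounds.

The potentials $y,y'$ of the last problem give subgradients $\lambda_e=y_i+y'_j$ of $\tilde f_e$ at $t_e$, with $|\lambda_e|\le\Lambda=(N/\delta)^{O(1)}$. Let $f_e^*$ be the convex conjugate of $f_e$. Since $\sum_e\lambda_et_e=0$, inequality \eqref{eq:weak} yields
\begin{equation}\label{eq:conj}
\sum_ef_e^*(\lambda_e)\le-\sum_ef_e(t_e)+2N\omega\le\inf E+2N\omega .
\end{equation}

\emph{Step 3: recovering the cost.} Put $F_e(\theta)=\sum_k(e^{\theta_k}-\pd_e^k\theta_k)$ for $\theta\in\R^K$. We need $\theta_e$ with $\ip{a}{\theta_e}=\lambda_e$ and $F_e(\theta_e)\le f_e^*(\lambda_e)+\omega$. For $0<\tau<1$ there is a unique $r$ such that $\theta_k=\log(\pd_e^k+\tau+ra_k)$ satisfies $\ip{a}{\theta}=\lambda_e$. This $r$ is within $\tau$ of $I_e$, and every $\theta_k$ is at most $\log N+O(1)$. Therefore
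\[
F_e(\theta)=r\lambda_e-\sum_k\psi(e^{\theta_k})+\tau\sum_k\theta_k
\le f_e^*(\lambda_e)+O\bigl(\tau(\Lambda+\log(N/\tau))\bigr).
\]
For a polynomially small $\tau$, the error is at most $\omega/2$. The coordinates with $ra_k\ge0$ are at least $\log\tau$. The other coordinates have coefficients $a_k$ of one sign, so the equation $\ip{a}{\theta}=\lambda_e$ bounds them below by $-O(\Lambda+\log(N/\tau))$. It thus suffices to minimize $F_e$ on the hyperplane, inside a box on which both the diameter and the Lipschitz constant are polynomial. The dimension is fixed, so the ellipsoid method does this within $\omega/2$ in polylogarithmic time.

Finally, set $\alpha_i=y_ia/|a|^2$, $\beta_j=y'_ja/|a|^2$ and $c_e=\alpha_i+\beta_j-\theta_e$. Then $c_e\in V$, and by \eqref{eq:conj} the observed cells contribute at most $\inf E+3N\omega$ to $E$.
\end{proof}

\subsection{General Priors}
Two elementary upper bounds hold without splitting. They show how far the lower bounds of the next section can go.

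\begin{proposition}\label{prop:lp}
For every $V$ and $0<\delta<1/2$, a feasibility test for one LP of size $N\delta^{-1}\log^{O(1)}(N/\delta)$ compares $\ell^*$ with a given threshold up to an error $O(\delta)$.
\end{proposition}
\begin{proof}
Discard the unobserved cells as above. Fitting the row marginals decreases $E$ and makes $\sum e^\theta$ equal to $N$, so we may impose $\theta\le\lceil\log N\rceil+1$. On this range, replace $e^\theta$ by a convex piecewise linear function lying between $e^\theta$ and $(1+\delta)e^\theta+\delta$. This needs $O(\delta^{-1}\log(N/\delta))$ rational pieces, and it changes $\inf E$ by at most $(K+1)\delta N$. Then add the threshold as a constraint.
\end{proof}

\begin{proposition}\label{prop:bounded}
Let the admissible costs form any closed convex set on which $\|c\|_\infty\le B$, where $B\ge1$. Alternate exact minimization in $(\alpha,\beta)$, which is entropic OT, with exact minimization in $c$. After $T$ rounds, $\ell(c)-\ell^*\le16B^2/T$.
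\end{proposition}
\begin{proof}
Let $c^*$ be optimal and $g=\ell(c)-\ell^*$. Convexity gives $g\le\ip{\pd-\pi^c}{c-c^*}/N\le4B$. Keep the fitted potentials, and move to $c+t(c^*-c)$ with $t=g/(8B^2)$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the loss drops by at least $tg-4B^2t^2=g^2/(16B^2)$. So $1/g$ increases by at least $1/(16B^2)$ in each round.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{From Linear Programs to Transport Data}
For $0/1$ data, a \emph{certificate} is an admissible triple with $\theta=0$ on the observed entries and $\theta\le-1$ on all other entries. Multiplying a certificate by $\lambda>0$ gives loss at most $Kmn\,e^{-\lambda}/N$. So a certificate implies $\ell^*=0$.

A \emph{network} is a loopless directed multigraph in which each arc $a$ has a \emph{type} $u_a$. The types come from a fixed finite list of elementary vectors of $V^\perp$, with $\|u_a\|_\infty\le1$. The associated data have one row for each node and one column for each arc. For an arc $a$ from $p$ to $q$, we set
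\begin{equation}\label{eq:data}
\pd^k_{pa}=1\ \text{ if }(u_a)_k<0,\qquad \pd^k_{qa}=1\ \text{ if }(u_a)_k>0,
\end{equation}
and all other counts in column $a$ are zero. Flow values $t_a\in[0,1]$ define the \emph{rearrangement}
\begin{equation}\label{eq:flow}
z_{pa}=t_au_a,\qquad z_{qa}=-t_au_a .
\end{equation}
It satisfies $\pd+z\ge0$ and $z_e\in V^\perp$. Its column sums vanish, and its row sum at a node is the net vector flow out of that node.

\begin{lemma}\label{lem:arc}
Suppose that vectors $\alpha_p\in\R^K$ satisfy
\begin{equation}\label{eq:increase}
\ip{u_a}{\alpha_q-\alpha_p}\ge1\quad\text{for every arc $a$ from $p$ to $q$}.
\end{equation}
Then there are $\beta_a$ and admissible costs in column $a$, of magnitude $O(1+\|\alpha\|_\infty)$, such that $\theta=0$ on its observed entries and $\theta\le-\Omega(1)$ on its other entries.
\end{lemma}
\begin{proof}
Let $u=u_a$ have support $S$. Since $u$ is elementary, the projection of $V$ to $\R^S$ is the orthogonal complement of $u$. So there is $c'\in V$ such that $d=\alpha_q-\alpha_p-c'$ agrees on $S$ with $\ip{u}{\alpha_q-\alpha_p}\,u/|u|^2$. Write $d=d^+-d^-$ for the positive and negative parts. Put $c_{pa}=0$, $c_{qa}=c'$ and $\beta_a=-\alpha_p-d^+-\one_{S^c}$. Then
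\[
\theta_{pa}=-d^+-\one_{S^c},\qquad \theta_{qa}=-d^--\one_{S^c}.
\]
On $S$, the vector $d$ has the signs of $u$ and is bounded away from zero. Comparing with \eqref{eq:data} proves the claim for these two cells. The other cells of the column receive a large multiple of the positive vector in $V$.
\end{proof}

An \emph{addition system} is a list of homogeneous equations in nonnegative variables, one of which is distinguished and called $s$. Each equation has at most three terms, all with coefficient one; repeated terms and an empty side are allowed. Write the system as $M\xi=0$, where each row is the left side minus the right side. Its size is the number of terms. The system is \emph{open} if it has a solution with $0\le\xi\le\one$ and $\xi_s=1$. It is \emph{$\Gamma$-closed} if $M^\top y\ge\one$ for some $y$ with $\|y\|_\infty\le\Gamma$.

\begin{lemma}\label{lem:normal}
A $U$-conditioned LP of size $L$ can be converted into an addition system of size $O(L+\log U)$. The system is open if the LP is feasible, and $U^{O(1)}$-closed otherwise.
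\end{lemma}
The proof uses binary expansions and is given in Appendix~\ref{app}.

Let $u+v=w$ be as in Lemma~\ref{lem:three}, scaled so that all three have sup norm at most one. The \emph{valve} of an addition system is the following network. It has two terminals, $\tin$ and $\tout$, and two nodes $g_r,g_r'$ for each equation $r$. Each term is an \emph{occurrence} of a variable, with a start $o$ and an end $o'$:
\[
(o,o')=(g_r,g_r')\ \text{ on the left side of $r$},\qquad (o,o')=(g_r',g_r)\ \text{ on the right side of $r$}.
\]
The variable $s$ has one more occurrence, with $(o,o')=(\tin,\tout)$. For each occurrence we add two new nodes $p,q$ and three arcs, labeled by their types:
\[
o\xrightarrow{\ u\ }p\xrightarrow{\ w\ }q\xrightarrow{\ u\ }o' .
\]
Finally, we order the occurrences of each variable cyclically. An arc of type $v$ joins the node $q$ of each occurrence to the node $p$ of the next one. There are four arcs per occurrence.

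\begin{lemma}\label{lem:valve}
\begin{enumerate}
\item[(i)] Every $\xi$ with $0\le\xi\le\one$ induces flow values in $[0,1]$. Their net outflow is $\xi_su$ at $\tin$, $-\xi_su$ at $\tout$, $(M\xi)_ru$ at $g_r$, $-(M\xi)_ru$ at $g_r'$, and zero elsewhere.
\item[(ii)] If the system is $\Gamma$-closed, then any vectors $\alpha_\tin,\alpha_\tout$ extend to a solution of \eqref{eq:increase} on the valve. Its magnitude is polynomial in $\Gamma$, in the size of the system, and in the magnitudes of $\alpha_\tin$ and $\alpha_\tout$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Give the value $\xi_x$ to all arcs that belong to the variable $x$. Flow is conserved at the nodes $p$ and $q$ because $u+v=w$. The other outflows follow from the construction.

(ii) Since $u$ and $v$ are independent, we may prescribe $\phi=\ip{u}{\alpha}$ and $\chi=\ip{v}{\alpha}$ freely at the inner nodes. We need $\phi$, $\chi$ and $\phi+\chi$ to increase by at least one along arcs of types $u$, $v$ and $w$, respectively.

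Let $\lambda$ be $|\phi_\tout-\phi_\tin|$ plus four times the total number of occurrences. Put $\phi_{g_r}=0$, $\phi_{g_r'}=\lambda y_r$ and $\chi_{g_r}=\chi_{g_r'}=0$. For each occurrence, put
\[
D=\phi_{o'}-\phi_o,\qquad \phi_p=\phi_o+1,\qquad \phi_q=\phi_{o'}-1 .
\]
This settles the arcs of type $u$. If the variable $x$ has $h$ occurrences, then the sum of their values $D$ is at least $\lambda(M^\top y)_x-|\phi_\tout-\phi_\tin|\ge4h$.

Now walk around the cycle of $x$, starting with $\chi=0$ at one node $p$. Let $\chi$ increase by $3-D$ along each arc of type $w$, and by $1$ along each arc of type $v$ except the last. Along an arc of type $w$, the sum $\phi+\chi$ increases by $(D-2)+(3-D)=1$. Along the last arc of type $v$, the increase of $\chi$ is $\sum D-3h-(h-1)\ge1$.
\end{proof}

All the constructions below replace terms by fixed pieces and append paths or rings. They can therefore be carried out in nearly linear time, and in logarithmic space.

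\subsection{Priors That Do Not Split}

\begin{theorem}\label{thm:hard}
If $V$ does not split, there is $\gamma=\gamma(V)>0$ such that it is LP-hard to distinguish $\ell^*=0$ from $\ell^*\ge\gamma$, even for $0/1$ data.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:normal} with $U=4^L$, and build the valve. It has $R=O(L)$ arcs. Add a directed return path from $\tout$ to $\tin$, made of $R$ arcs of type $u$, and take the data \eqref{eq:data}. Then $N\le2KR$.

Suppose that the LP is infeasible. Give the $h$th node of the return path the vector $hu/|u|^2$, and extend these vectors by Lemma~\ref{lem:valve}(ii). Lemma~\ref{lem:arc} yields a certificate after rescaling, so $\ell^*=0$.

Suppose that the LP is feasible. Lemma~\ref{lem:valve}(i), together with the value $1$ on the return path, gives a circulation. Multiply it by $t\in(0,1)$. The resulting rearrangement $z$ is balanced, and $\|z\|_\infty\le t$. An observed entry contributes $-(1+z)\log(1+z)\ge-2t$ to $H(\pd+z)$, and an unobserved entry contributes a nonnegative amount. Fix $k$ with $u_k>0$. Each return arc has an unobserved entry with $z=tu_k$, which contributes at least $tu_k\log(1/t)$. Since $H(\pd)=0$, Lemma~\ref{lem:dual} gives
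\begin{equation}\label{eq:gain}
\ell^*\ge t\Bigl(\frac{u_k\log(1/t)}{2K}-2\Bigr).
\end{equation}
The choice $t=e^{-6K/u_k}$ proves the theorem with $\gamma=t$.
\end{proof}

Theorems~\ref{thm:easy} and~\ref{thm:hard} together are the dichotomy.

\subsection{A Common Cost}
Now let $V=\R\one$. Pooling the markets gives the triple $c_e=-\log\sum_k\pd_e^k$, $\alpha=-\log K$, $\beta=0$, where $c_e\to\infty$ on unobserved cells. Its loss is
\[
\frac1N\sum_{e,k}\pd_e^k\log\frac{K\pd_e^k}{\sum_l\pd_e^l}\le\log K .
\]
So $0\le\ell^*\le\log K$ for all data. The next theorem shows that it is hard even to tell the two ends of this interval apart.

\begin{theorem}\label{thm:sharp}
Let $K\ge3$ and $0<\eta<1$. From a $U$-conditioned LP of size $L$ one can construct $0/1$ data with $N=O((L+\log U)/\eta)$ such that:
\begin{enumerate}
\item[(i)] if the LP is infeasible, there is a certificate of magnitude $(NU)^{O(1)}$, so $\ell^*=0$;
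\item[(ii)] if the LP is feasible, then $\ell^*\ge\log K-\eta$.
\end{enumerate}
In particular, for each fixed $\eta$ it is LP-hard to distinguish $\ell^*=0$ from $\ell^*\ge\log K-\eta$.
\end{theorem}
\begin{proof}
Take $R\ge K$ rows and $R$ columns, both numbered $1,\dots,R$. For each row $i$ and market $k$, do the following.
\begin{itemize}
\item If $i+k\le R$, observe the pair $(i,i+k)$ once in market $k$.
\item Otherwise, create a new row $i'=i'(i,k)$, and observe $(i',i+k-R)$ once in market $k$. For each $l\ne k$, add a new copy of the valve, with data \eqref{eq:data} and terminals $\tin=i$, $\tout=i'$. Its types are $u=e_l-e_k$, $v=e_{k'}-e_l$ and $w=e_{k'}-e_k$, where $k'$ is any third market.
\end{itemize}
Call the $KR$ observed cells outside the valves \emph{ring cells}. There are at most $K^3$ valves, so $N=KR+O(L+\log U)$. Choose $R=\Theta((L+\log U)/\eta)$ so large that $KR\log K\ge N(\log K-\eta)$.

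(i) On the original rows and columns, put
\[
c_{ij}=(j-i)^2,\qquad \alpha_i^k=-2ki-k^2,\qquad \beta_j^k=2kj .
\]
Then $\theta_{ij}^k=-(j-i-k)^2$. This is zero on the observed entries and at most $-1$ on the others. Let $i'=i'(i,k)$ be a new row, with ring cell $(i',j)$. Put $c_{i'j}=0$ and $\alpha_{i'}=-\beta_j-(\one-e_k)$, so that $\theta_{i'j}=-(\one-e_k)$.

All terminals now carry vectors of magnitude $O(R)$. Extend them through the valves by Lemma~\ref{lem:valve}(ii), and apply Lemma~\ref{lem:arc} to the valve columns. Give a large cost to all remaining cells, which are unobserved. A constant multiple of this triple is a certificate of the stated magnitude.

(ii) On a ring cell observed in market $k$, put $z_e=\one/K-e_k$. In each valve, take the flow of Lemma~\ref{lem:valve}(i) for a solution with $\xi_s=1$, divide it by $K$, and use \eqref{eq:flow}. The valves from $i$ to $i'(i,k)$ together contribute
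\[
\frac1K\sum_{l\ne k}(e_l-e_k)=\frac{\one}{K}-e_k
\]
to the row sum at $i$, and the opposite vector to the row sum at $i'$. So the row sum at $i'$ vanishes. Each original row and column has sum $\sum_k(\one/K-e_k)=0$. Hence $z$ is balanced. It also satisfies $z_e\in V^\perp$ and $\pd+z\ge0$.

On each ring cell, $\pd+z$ equals $\one/K$ and has entropy $\log K$. All its other entries lie in $[0,1]$, so they contribute nonnegatively. Lemma~\ref{lem:dual} gives $N\ell^*\ge KR\log K$.
\end{proof}

The same data decide the unregularized question. In case (i), each $\pd^k$ is the unique optimal plan for the cost of the certificate: an optimal plan must be supported on observed entries, and each column has at most one of these per market. In case (ii), no common cost has this property, because $z\ne0$ and $\ip{z}{c}=0$. Requiring a ground metric does not help either. After adding a large constant, every cost matrix extends to a metric on the disjoint union of sources and targets.

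The gap also survives when the data are strictly positive and the cost is confined to a box. For this statement we allow fractional counts.

\begin{corollary}\label{cor:positive}
In Theorem~\ref{thm:sharp}, there is $B=(NU)^{O(1)}$ with the following property. Add $B^{-2}$ to every entry of the data, and require $0\le c\le B$. Then the optimal loss is at most $\eta$ if the LP is infeasible, and at least $\log K-2\eta$ if it is feasible.
\end{corollary}
\begin{proof}
Note that $N=\Omega(1/\eta)$. In the infeasible case, multiplying the certificate by $O(\log N)$ gives loss at most $\eta/2$. Adding one constant to $c$ and $\alpha$ makes $c\ge0$. Let $B$ be a large enough power of $NU$, so that it exceeds $\|c\|_\infty$, $\|\theta\|_\infty$ and a large multiple of $N^3$. There are $O(N^2)$ entries, so the added counts change both $N$ and $N\ell$ by $O(N^2/B)$. In the feasible case, use the same $z$ as before. The quantities $N$, $H(\pd)$ and $H(\pd+z)$ change by $O(N^2B^{-2}\log B)$.
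\end{proof}

Thus polynomially conditioned LPs already reduce to inverse OT with polynomially bounded costs. By Proposition~\ref{prop:bounded}, some growth of $B$ is needed to defeat a constant number of rounds of alternating minimization.

The next result uses no complexity assumption. By \emph{block coordinate descent} (BCD) we mean exact minimization of $E$ in $\alpha$, $\beta$ and $c$ in turn, starting from zero. Empty rows, columns and cells receive infinite values, which set $e^\theta$ to zero there. This is iterative proportional fitting, the direct extension of Sinkhorn's algorithm.

\begin{theorem}\label{thm:exp}
For $K\ge3$ and $0<\eta<1$ there is $\gamma>0$ with the following property. For infinitely many $N$ there are $0/1$ data with $\ell^*=0$ such that:
\begin{enumerate}
\item[(i)] every cost with $\ell(c)\le\log K-\eta$ has $\|c\|_\infty\ge2^{\gamma N}$;
\item[(ii)] BCD needs at least $2^{\gamma N}$ sweeps to reach loss $\log K-\eta$.
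\end{enumerate}
\end{theorem}
\begin{proof}
Consider the addition system
\[
x_0+x_0=x_0,\qquad x_{h+1}=x_h+x_h\quad(0\le h<J),
\]
with distinguished variable $x_J$. Its matrix is invertible, so it is $\Gamma$-closed for some $\Gamma$. Build the data of Theorem~\ref{thm:sharp} from this system, with $\eta/2$ in place of $\eta$. Then $\ell^*=0$ and $N=\Theta(J/\eta)$.

The vector $\xi_h=2^{h-J}$ satisfies every equation but the first, where the residual is $2^{-J}$. Build $z$ from $\xi$ as in the proof of Theorem~\ref{thm:sharp}(ii). It is balanced except at the nodes $g,g'$ of the first equation in each valve, where the row sums are $\pm2^{-J}u/K$. Lemma~\ref{lem:dual} gives
\[
N\ell(\alpha,\beta,c)\ge N\Bigl(\log K-\frac\eta2\Bigr)+\frac{2^{-J}}{K}\sum_{\text{valves}}\ip{u}{\alpha_g-\alpha_{g'}} .
\]
So, for large $J$, loss at most $\log K-\eta$ forces
\begin{equation}\label{eq:large}
|\alpha_g^k-\alpha_{g'}^k|\ge2^J
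\end{equation}
for some valve and some $k$ in the support of its type $u$. Each of $g$ and $g'$ is both the head and the tail of an arc of type $u$, so both have positive mass in market $k$. By taking limits, \eqref{eq:large} also holds when empty rows, columns and cells have infinite values.

(i) The fitted potentials satisfy $\alpha_i^k=\log\mu_i^k-\log\sum_je^{\beta_j^k-c_{ij}}$. Hence the left side of \eqref{eq:large} is at most $2\|c\|_\infty+\log N$.

(ii) After the first update, the finite coordinates of $\alpha$ have magnitude at most $\log N$, and the loss is at most $\log n\le\log N$. From then on, $\sum e^\theta=N$ after every update. A later update of $\alpha$ adds $\Delta_i^k=\log(\mu_i^k/r_i^k)$ to each coordinate with $\mu_i^k\ge1$, where $r_i^k\le N$ is the current row sum. So $\Delta_i^k\ge-\log N$. The update decreases $N\ell$ by $\sum\mu_i^k\Delta_i^k$, and this sum is therefore at most $N\log N$. It follows that $|\Delta_i^k|\le2N\log N$. Thus \eqref{eq:large} requires at least $2^J/(4N\log N)$ sweeps.
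\end{proof}

Part (i) gives an exponential lower bound for every method that starts at zero and changes $c$ by a polynomial amount per iteration. This includes gradient descent on the bi-level objective with polynomially bounded steps, even if each forward problem is solved exactly and for free.

\subsection{One Observed Plan}

\begin{theorem}\label{thm:single}
For a single observed plan with $0/1$ entries, the following tasks are LP-hard:
\begin{enumerate}
\item[(i)] approximating $\ell^*$ within any fixed constant, when the types are polynomially bounded integers and $c(x,y)=h(|x-y|)$ for an unknown function $h$;
\item[(ii)] approximating $\ell^*$ within any fixed constant, when $c(x,y)=x^\top Ay$ for an unknown matrix $A$, and each feature vector is a $0/1$ vector with two ones;
\item[(iii)] approximating $\ell^*$ within some absolute constant, when $c$ is symmetric, has zero diagonal, and equals $1$ on a given set of $O(N)$ pairs.
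\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (ii), take the data of Theorem~\ref{thm:sharp} with a large constant $K$. Arrange them as one block diagonal plan, with rows $(i,k)$ and columns $(j,l)$. We check that $\ell^*$ is unchanged.

(i) Let $D=mn$. Place row $(i,k)$ at $i+kD$, and column $(j,l)$ at $mj+(l+K)D$. Their distance is $(mj-i)+(l-k+K)D$, with $0\le mj-i<D$. It determines, and is determined by, the triple $(i,j,l-k)$. So the diagonal blocks share one arbitrary cost matrix. The costs on the other blocks, which are unobserved, can be sent to infinity independently of it.

(ii) Give row $(i,k)$ the concatenated indicator vectors of $i$ and $k$, and do the same for the columns. The costs are then all arrays $A_{ij}+A'_{il}+A''_{kj}+A'''_{kl}$. For $k=l$, the last three terms are absorbed by the potentials. For $k\ne l$, we let $A'''_{kl}\to\infty$.

(iii) Use the network of Theorem~\ref{thm:hard} with $u=(1,0)$, $v=(0,-1)$ and $w=(1,-1)$. The types of the plan are the nodes and the arcs. The two coordinates of the cell $(p,a)$ are the entries $(p,a)$ and $(a,p)$ of the plan. Prescribe the cost $1$ on both cells of every arc of type $u$ or $v$.

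If the LP is feasible, the rearrangement from Theorem~\ref{thm:hard} is balanced and satisfies $\ip{z}{c}=0$ for every admissible $c$. On arcs of type $w$ this follows from symmetry. On the other arcs, the two cells have equal costs and opposite values of $z$. So \eqref{eq:gain} holds with $K=2$ and $u_k=1$.

If the LP is infeasible, first replace the prescribed value $1$ by $0$. The proof of Lemma~\ref{lem:arc} treats the two cells of each arc separately from all others. It applies with $V=\R\one$ on arcs of type $w$ and with $V=\{0\}$ on the other arcs, because each type is elementary in the corresponding $V^\perp$. Together with Lemma~\ref{lem:valve}(ii), it makes $\theta$ zero on the observed entries of these cells and negative on their other entries.

The diagonal entries of $\theta$ are the coordinate sums of the vectors $\alpha_p$ and $\beta_a$. Subtract a large constant from every coordinate of $\alpha$ and add it to every coordinate of $\beta$. This makes the diagonal negative at the nodes. On an arc of type $w$, lower both coordinates of $\beta_a$ and the costs of both cells by one large amount. On any other arc, lower the coordinate of $\beta_a$ outside the support of its type; this affects only unobserved entries. Finally, give a large symmetric cost to all remaining pairs. Now $\theta$ is zero on the observed entries and negative elsewhere.

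Multiply the triple by $\lambda$, and add $1$ to all off-diagonal costs and all source potentials. The result is admissible, and its loss tends to zero as $\lambda\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For cellwise linear priors that allow positive costs, splitting decides the complexity of inverse OT. A prior that splits leads to logarithmically many forward problems at high accuracy. Any other prior encodes all of linear programming at constant accuracy. For a common cost in three or more markets, the hardness covers the whole range between a perfect fit and the guarantee of pooling.

The lower bounds concern worst-case data, and all of them except Theorem~\ref{thm:exp} are reductions from linear programming. They are consistent with fast convergence when $c/\varepsilon$ has a small range, which is the regime of Proposition~\ref{prop:bounded}. We have not classified nonlinear priors. In particular, we leave open the case of one plan with a symmetric, nonnegative cost of zero diagonal.

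\appendix
\section{Addition Systems}\label{app}

We first check that every LP of size $L$ is $4^L$-conditioned. Every subdeterminant of $[A\ b]$ is at most the product of the $\ell^1$ norms of its rows in absolute value, and hence at most $2^L$. If the LP is feasible, Cramer's rule shows that a basic solution has $\|x\|_1\le L2^L\le4^L$. Otherwise, the minimum of $\|Ax-b\|_1$ over $x\ge0$ is attained at a vertex of $\{(x,r,r')\ge0:Ax+r-r'=b\}$. It is a positive rational number whose denominator is at most $2^L$.

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Write $A=A^+-A^-$ and $b=b^+-b^-$. For nonnegative variables $x,\tau,\sigma,s$, consider the equations
\begin{equation}\label{eq:hom}
A^+x+b^-\tau=A^-x+b^+\tau,\qquad \sum_jx_j+\sigma=U\tau,\qquad s=U^3\tau .
\end{equation}
Compute each product of an integer and a variable by its own chain of doublings and additions, following the binary expansion of the integer. Then add up the products on each side. Every addition introduces a new variable and an equation with three terms. Each equation of \eqref{eq:hom} becomes an equation with at most two terms. The total size is $O(L+\log U)$.

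Suppose that the LP has a solution $x^*$ with $\|x^*\|_1\le U$. Take $\tau=U^{-3}$, $x=\tau x^*$, $\sigma=U\tau-\sum_jx_j$ and $s=1$. Each new variable is at most the side that it helps to compute, and each side is at most $\max(U^2+U,U^3)\tau=1$. So the system is open.

Suppose that the LP is infeasible. Let $\xi\ge0$ be any assignment of the variables, and put $\rho=\|M\xi\|_1$. The residual of one addition enters any later variable with coefficient at most $U^3$. So every new variable is within $U^3\rho$ of the linear form that it computes, and \eqref{eq:hom} holds with total error $U^{O(1)}\rho$. Conditioning gives $\|Ax-b\tau\|_1\ge\tau/U$, so $\tau\le U^{O(1)}\rho$. The last two equations of \eqref{eq:hom} then bound $x$, $\sigma$ and $s$, and hence all the new variables. We obtain
\[
\|\xi\|_1\le\Gamma\|M\xi\|_1\quad\text{for all }\xi\ge0,\qquad \Gamma=U^{O(1)} .
\]
Thus $\max_{\|y\|_\infty\le\Gamma}y^\top M\xi\ge1$ for every $\xi$ in the probability simplex. By the minimax theorem, a single $y$ with $\|y\|_\infty\le\Gamma$ satisfies $M^\top y\ge\one$.
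\end{proof}

\end{document}
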